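# The Sampling Fraction That Reveals Everyone's Centrality

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many households must be interviewed before the eigenvector centrality of each one is known up to a vanishing relative error? Let $\lambda$ be the largest eigenvalue of the network, and let $w(R)$ be the largest share of households whose centralities lie within a factor $R$ of one another. I show that the answer is a fraction $1-w(\lambda)$, network by network, up to a polylogarithmic factor inside $w$. This holds given a known positive lower bound on the relative spectral gap, a known polylogarithmic bound on the diameter, and $\lambda$ above a power of $\log n$. Above the threshold, a survey in waves returns confidence intervals of vanishing relative width for all households at once. Below it, every design whose coverage tends to one leaves a positive share of its intervals wide. On well-connected networks with balanced degrees, the threshold is zero when the average degree is $\lambda^{1-o(1)}$. It can be arbitrarily close to one on networks where the random walk design of Xu (2026) is consistent in Euclidean norm.

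*Keywords:* Sampled Networks, Adaptive Surveys, Eigenvector Centrality, Instance Optimality

## 1 Introduction

Decisions based on centrality concern individual households. Centrality indicates whom to seed with information (Banerjee et al., 2013) and how to divide a subsidy (Galeotti et al., 2020). Xu (2026) shows that a random walk interviewing a fixed fraction of the households estimates eigenvector centrality consistently in Euclidean norm, with no model of link formation. That guarantee requires the largest eigenvalue $\lambda$ to far exceed the average degree $\bar d$. On such networks the norm can be concentrated on hubs and their friends, and a consistent estimate can misjudge many other households by a constant factor. I ask what fraction must be interviewed to learn the centrality of *each* household in relative terms.

The paper has three results. The first two determine this fraction when the inverse spectral gap and the diameter have known polylogarithmic bounds and $\lambda$ exceeds a power of $\log n$. First, I construct a design that can skip nearly all of the largest group of households whose centralities lie within a factor $\lambda/\mathrm{polylog}\,n$ of one another. It still estimates every centrality with vanishing relative error (Theorem 1). Second, no design with asymptotically valid intervals can achieve this while skipping materially more than the largest group within a factor $\lambda$ (Theorem 2). This lower bound holds at each given network, not only at a worst case.

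Third, I relate the threshold to the parameters of Xu (2026). With balanced degrees, it is small whenever

$$
s:=\frac{\log(2\lambda/\bar d)}{\sqrt\gamma\,\log\lambda}
$$

is small, where $\gamma$ is the spectral gap of the random walk. It can be close to one when $s$ is large (Section 5). The ratio $\lambda/\bar d$, which drives the Euclidean guarantee, therefore enters here with the opposite sign.

The threshold has a simple source. A household's centrality is the sum of its friends' centralities divided by $\lambda$. If one skipped household is $\lambda$ times as central as another, a single unseen link between them roughly doubles the smaller centrality. If all skipped households are much closer than that, each unseen link matters little, and a thin random sample measures their total. The surveyor should therefore interview the most central households, interview the *least* central ones, and sample sparsely in between.

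The closest work is Xu (2026), whose observation model I keep. Ruggeri and De Bacco (2020) propose a greedy design without a consistency theorem, and Breza et al. (2023) rely on a formation model. In numerical linear algebra, Swartworth and Woodruff (2025), Bhattacharjee et al. (2026), and Menand and Waingarten (2026) approximate leading eigenvectors from sampled columns or entries. Hajłasz et al. (2026) analyze a truncated power method. Their guarantees concern a Euclidean error, a residual, or a Rayleigh quotient, none of which controls small entries in relative terms. For PageRank, Borgs et al. (2012) find all nodes above a given score, and Bressan et al. (2018) and Thorup and Wang (2025) estimate the score of one target node. To my knowledge, no earlier work determines the fraction of rows needed for relative accuracy in every entry of the Perron vector.

Several tools are borrowed. A survey wave is a Horvitz and Thompson (1952) estimate of a matrix–vector product, iterated as in Lim and Weare (2017). Handling low-degree nodes exhaustively and the others through a small hitting set goes back at least to Aingworth et al. (1999). The lower bound uses the logic of Low (1997), in which coverage at nearby parameters forces long intervals at a given one.

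Section 2 defines the problem. Section 3 gives the design and its guarantee, and Section 4 gives the lower bound. Section 5 evaluates the threshold, and Section 6 concludes. All proofs are in the appendix.

## 2 Set-up

### 2.1 Data structure

The roster $V$ of $n\ge2$ households is known. The network $G$ on $V$ is fixed, undirected, unweighted, and connected, with adjacency matrix $A$. Household $i$ has neighborhood $N(i)$ and degree $d_i$. Write $\lambda:=\lambda_1(A)$, and let $\delta:=1-\lambda_2(A)/\lambda$ be the relative spectral gap. The random walk has transition matrix $P$, with $P_{ij}=A_{ij}/d_i$, and global connectivity $\gamma:=1-\lambda_2(P)$. The degree balance $\Theta$ is the ratio of the average degree $\bar d$ to the harmonic mean degree.

**Definition 1** (Design). *An interview of household $i$ reveals $N(i)$. A design chooses each interview, and its final report, as a function of a random seed and the earlier answers. It has budget $\alpha\in(0,1]$ if the set $S$ of interviewed households always satisfies $|S|\le\alpha n$.*

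### 2.2 Estimand

The eigenvector centrality $v$ is the positive vector with $Av=\lambda v$ and $\|v\|_2=1$.

**Definition 2** (Window share). *A window of ratio $R$ is a set $\{i:a\le v_i\le Ra\}$ with $a>0$. The window share is*

$$
w(R):=\max_{a>0}\ \frac1n\,\#\{i:a\le v_i\le Ra\}.
$$

This is the Lévy concentration function of log centrality. It is zero for $R<1$.

### 2.3 Certification

A design that ignores the data and reports $v(G)$ is exact at $G$. A network-by-network comparison must therefore ask the design to know when it is accurate. I require confidence intervals that are valid over a class of networks.

**Assumption 1** (Network class). *The surveyor knows numbers $\delta_0\in(0,1]$ and $\Delta\ge1$, which may depend on $n$. The class $\mathcal G$ consists of the connected networks on $V$ with $\delta\ge\delta_0$ and diameter at most $\Delta$. The horizon $T$ is an integer with*

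$$
100\,\Delta\log n/\delta_0\ \le\ T\ \le\ n .
$$

With a constant gap and a logarithmic diameter, one may take $T=O(\log^2n)$.

**Definition 3** (Certification). *A sequence of designs reporting intervals $[\underline v_i,\overline v_i]$ certifies everyone on a sequence $G_n$ if the following hold.*

(i) Coverage. $\inf_{G\in\mathcal G}\mathbb P_G(\underline v_i\le v_i\le\overline v_i\text{ for all }i)\to1$.

(ii) Precision. *On $G_n$, $\max_i\overline v_i/\underline v_i\to1$ in probability.*

### 2.4 Challenge

Centralities can differ by a factor as large as $\lambda^\Delta$, so an error that is negligible in norm can exceed most entries. Moreover, the surveyor must find the households that can be skipped without first interviewing them. They are defined by $v$, which depends on the links they have not reported.

## 3 Sampled network

### 3.1 Window sampling design

The survey maintains a positive score for every household and updates the scores in waves.

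**Algorithm 3.1** (Wave at scale $\mu$ from scores $x$).

(i) ***Draw.*** *Draw each household $j$ independently with probability $p_j:=\min\{1,T^5x_j/\mu\}$. Interview the households drawn and all households with score below one. Earlier interviews are reused at no cost.*

(ii) ***Tally.*** *If $x_i<1$, set $t_i:=(Ax)_i$. Otherwise set $t_i:=\sum_{j\text{ drawn}}A_{ij}x_j/p_j$.*

(iii) ***Update.*** *Return $\Phi(x):=\frac12(x+t/\mu)$.*

A *growth run* at scale $\mu$ is the sequence $x^0:=\mathbf 1$, $x^{k+1}:=\mathbf 1+\Phi(x^k)$, with fresh draws in each wave. Put $\xi:=1+\delta_0/6$.

**Algorithm 3.2** (Window sampling).

(i) ***Calibrate.*** *At each trial scale $n,n/\xi,n/\xi^2,\dots$ in turn, perform a growth run of $T$ waves. Stop as soon as some $\|x^k\|_1>2Tn$. Fix $\mu$ at the current trial scale divided by $\xi$.*

(ii) ***Locate.*** *Start a new growth run at scale $\mu$. Stop at the first $K\le T$ at which the set*

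$$
B:=\{j:\ T^2\le x^K_j\le\mu/T^7\}
$$

*has at least $(1-\alpha+T^{-1/2})n$ members.*

(iii) ***Refine.*** *Set $z^0:=x^K$. For $k=0,\dots,T-1$, let $z^{k+1}$ be $\Phi(z^k)$ rescaled to the Euclidean norm of $z^0$. Report $\hat v:=z^T/\|z^T\|_2$ and the intervals $[e^{-5/T}\hat v_i,\,e^{5/T}\hat v_i]$.*

*The design abstains, and reports $[0,1]$ for everyone, if the trial scale falls below $1/2$, if step (ii) finds no $K$, or if the next interview would exceed the budget.*

### 3.2 Overview of analysis

A wave multiplies the scores by $M:=\frac12(I+A/\mu)$ with a small relative error in every entry. Because $M$ is nonnegative, these errors compound only by multiplication, however small the entries are. This gives accuracy on every network in the class.

The cost depends on the network. Step (i) places $\mu$ between the two largest eigenvalues of $A$. In step (ii), the component of the scores along $v$ then grows geometrically, while the remainder stays small for most households. The fixed band that defines $B$ therefore slides down the distribution of centrality. Households above the band are interviewed as it passes, and households below it are hardly touched. The band stops once it holds enough households, and only then does step (iii) interview those with very low scores.

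### 3.3 Main result

**Theorem 1** (Accuracy and cost). *Let Assumption 1 hold, let $G\in\mathcal G$, and run Algorithm 3.2 with budget $\alpha\in(0,1]$.*

(i) *With probability at least $1-1/T$, the design either abstains or satisfies*

$$
\max_{i\in V}\,\big|\log(\hat v_i/v_i)\big|\le5/T .
$$

(ii) *If $\alpha\ge1-w(\lambda/T^{10})+2T^{-1/2}$, it abstains with probability at most $6T^{-1/2}$.*

The design needs no knowledge of $\lambda$ or $w$. The theorem places no further condition on global connectivity, degree balance, or degree heterogeneity. The survey uses at most $2T^2$ waves, and the interviews within a wave can run in parallel. The constants are not optimized, and they are far too large for a village of a few hundred households.

## 4 Lower bound

For a realized sample $S$, let $w_S(R)\le w(R)$ be the largest share of $V$ that is uninterviewed and lies in one window of ratio $R$.

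**Theorem 2** (Wide intervals). *Let $G$ be connected, let $c\in(0,1]$ satisfy $c\lambda\ge5$, and let $\eta\in(0,1)$. Consider any design with budget $\alpha$. Suppose each of its intervals covers its target with probability at least $1-\eta$, on $G$ and on every network obtained by adding one link to $G$. Call $i$ narrow if $\overline v_i<(1+c/4)\underline v_i$. On $G$, the expected share of narrow households is at most*

$$
\alpha+\mathbb E\,w_S(c\lambda)+3\sqrt\eta+\frac{128}{\delta^2\lambda}+\frac2{c\lambda}. \tag{1}
$$

The theorem needs only coverage household by household. It also shows that failure is not confined to a few exceptional households. A budget that falls short of $1-w(c\lambda)$ leaves, asymptotically, at least the shortfall uncertified.

**Assumption 2** (Network sequence). *Assumption 1 holds, and each $G_n$ is connected with $\delta\ge2\delta_0$, diameter at most $\Delta$, and $\lambda\ge T^{10}$.*

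**Corollary 1** (Threshold). *Let Assumption 2 hold and fix $\alpha\in(0,1]$.*

(i) *If $\alpha>1-\liminf_n w(\lambda/T^{10})$, Algorithm 3.2 certifies everyone on $G_n$.*

(ii) *If $\alpha<1-\liminf_n w(c\lambda)$ for some fixed $c\in(0,1]$, no sequence of designs with budget $\alpha$ does.*

When the two bounds agree, I call their common value the *threshold* $\alpha^*$. Splitting a window in two gives $w(\lambda)\le w(\lambda/T^{10})+w(T^{10})$, so the bounds agree whenever $w(T^{10})\to0$. They also agree in each case studied in Section 5.

## 5 Network structure

### 5.1 Networks with threshold zero

Let $\sigma:=\max\{|\lambda_2(P)|,|\lambda_n(P)|\}$.

**Proposition 1** (Spread of centrality). *For every connected network and every $R>1$,*

$$
1-w(R)\le\sqrt{\frac{2\Theta}{\gamma}}\ \frac{\operatorname{arccosh}(\lambda/\bar d)}{\log R},
\qquad
1-w(R)\le2\sqrt\Theta\,\Big(\sigma+\sqrt{\lambda/(\bar dR)}\Big)^{1/2}. \tag{2}
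$$

Suppose that Assumption 2 holds and $\Theta$ is bounded. If $\lambda\ge T^{20}$, the first bound gives $1-w(\lambda/T^{10})\le\sqrt{8\Theta}\,s$, with $s$ as in the introduction. Every fixed positive budget then certifies everyone when $s\to0$. This is the case when $\gamma$ is bounded away from zero and $\bar d=\lambda^{1-o(1)}$. It includes bounded $\lambda/\bar d$, which the rate condition of Xu (2026) excludes.

By the second bound, the threshold is also zero when $\sigma\to0$ and $\bar d/T^{10}\to\infty$, however large $\lambda/\bar d$ is. Heterogeneity is therefore harmless under strong enough mixing. The next examples show that a fixed positive $\gamma$ is not strong enough.

### 5.2 Layered networks

Fix an integer $\ell\ge2$ and a real $b\ge0$. Let $L\to\infty$ and $d:=\lceil L^{b/2}\rceil$. The *layered network* has a core of $d$ households and $L$ legs. Each leg is a chain of $\ell$ groups of $d$ households. Consecutive groups of a leg are completely linked, and the first group of each leg is completely linked to the core. There are no other links. Take $\delta_0=1/4$, $\Delta=2\ell$, and the smallest admissible $T$.

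**Proposition 2** (Exact thresholds). *The layered networks satisfy $\delta\to1$, $\gamma=1-\cos(\pi/(2\ell))$, $\Theta\le2$, $\lambda/\bar d\asymp\sqrt L$, and $\log\bar d/\log\lambda\to b/(b+1)$. Assumption 2 holds for large $L$, and*

$$
\alpha^*=\max\Big\{0,\ 1-\frac{\lceil b+1\rceil}{\ell}\Big\}.
$$

Xu (2026, Theorem 1) requires bounded $\Theta$ and $\bar d\log n/(\alpha\gamma\delta\lambda)\to0$. Both conditions hold here, so the random walk estimator is consistent in Euclidean norm at every fixed budget. Yet $\alpha^*$ is arbitrarily close to one for large $\ell$, even if $\log\bar d/\log\lambda$ is arbitrarily close to one. Since $\gamma\ge\ell^{-2}$, these networks satisfy $\alpha^*\ge1-2/\lim s$. Thus the condition $s\to0$ cannot be weakened to bounded $s$.

The smallest case, $b=0$ and $\ell=2$, is a hub with $L$ inner and $L$ outer households. Its threshold is one half. It shows that the choice of design matters, and that the obstruction also affects point estimates.

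**Proposition 3** (Two layers). *Let $b=0$ and $\ell=2$.*

(i) *The random walk design, stopped at $\lceil\alpha n\rceil$ distinct households, does not certify everyone for any fixed $\alpha<1$, whatever intervals are computed from its sample.*

(ii) *Fix $\alpha<1/2$. For any designs with budget $\alpha$ and any point estimators, there is a sequence of networks, each adding a matching to the two-layer network, on which the expected share of households misjudged by a factor above $4/3$ is at least $(1-2\alpha)/4-o(1)$. This sequence satisfies the conditions of Xu (2026, Theorem 1).*

## 6 Conclusion

Under Assumption 2, the cost of certifying everyone's centrality is governed by the distribution of centrality itself. A survey can skip about one window of ratio $\lambda$ and no more, and it can find such a window without knowing the network.

Two questions remain open. The bounds differ by a factor $T^{10}$ inside $w$, and I give no upper bound for $\lambda<T^{10}$. Also, point estimates that are accurate for most households may cost less than certification. Proposition 3 shows that they do not in one family, but I do not determine their cost in general.

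## A Proofs

Inequalities between vectors hold entry by entry, and $\|\cdot\|$ is the Euclidean norm.

### A.1 Accuracy and cost of the design

Put $\epsilon:=T^{-2}$ and $H:=e^{\delta_0T/100}$. Assumption 1 gives $T\le n\le n^\Delta\le H$. It also forces $\log n\ge6$, so $T\ge600/\delta_0$. In particular, $(1\pm\epsilon)^k\in[0.99,1.01]$ for $k\le2T$.

Linked households satisfy $v_i\ge v_j/\lambda$. Since $\lambda<n$ and $\max_jv_j\ge n^{-1/2}$,

$$
\min_iv_i\ge n^{-\Delta-1/2}\ge H^{-3/2}. \tag{3}
$$

Throughout this subsection, Algorithm 3.2 is run without the budget cap. The capped design agrees with this run until it abstains.

**Lemma 1** (One wave). *For any $\mu>0$ and positive $x$, with probability at least $1-2ne^{-T/3}$,*

$$
(1-\epsilon)Mx\le\Phi(x)\le(1+\epsilon)Mx. \tag{4}
$$

*Proof.* If $x_i<1$, then $\Phi(x)_i=(Mx)_i$. Otherwise put $\tau:=\mu/T^5$ and $a:=2\mu(Mx)_i=(Ax)_i+\mu x_i\ge\mu$.

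The tally $t_i$ is a sum of independent terms with total mean $(Ax)_i$. Terms with $p_j=1$ are constant. Each other term lies in $[0,\tau]$ and has variance at most $\tau A_{ij}x_j$, so the total variance is at most $\tau a$. Bernstein's inequality gives

$$
\mathbb P\big(|t_i-(Ax)_i|>\epsilon a\big)\le2\exp\Big(-\frac{\epsilon^2a^2}{2\tau a+2\tau\epsilon a/3}\Big)\le2\exp\Big(-\frac{\epsilon^2\mu}{3\tau}\Big)=2e^{-T/3}.
$$

Divide the deviation by $2\mu$ and take a union bound over $i$. □

There are at most $1+\log(2n)/\log\xi\le T$ trial scales, hence at most $2T^2$ waves. Let $\mathcal E$ be the event that every wave satisfies (4). Applying Lemma 1 conditionally on the past gives

$$
\mathbb P(\mathcal E^c)\le4nT^2e^{-T/3}\le1/T.
$$

Write $y^k:=\sum_{j=0}^kM^j\mathbf 1$. Since $M$ is nonnegative and $y^{k+1}=\mathbf 1+My^k$, induction shows that on $\mathcal E$ every growth run satisfies

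$$
(1-\epsilon)^ky^k\le x^k\le(1+\epsilon)^ky^k. \tag{5}
$$

Let $g:=\frac12(1+\lambda/\mu)$, so that $Mv=gv$.

**Lemma 2** (Calibration). *On $\mathcal E$, step (i) uses only trial scales above $\lambda/2$ and returns $\mu$ with $(1-\delta_0/2)\lambda\le\mu\le\lambda/\xi$. At this scale, $g^T\ge H^7$ and $1\le g\le3/2$, and $M$ has norm at most $1-\delta_0/4$ on the orthogonal complement of $v$.*

*Proof.* At a trial scale $\mu\ge\lambda$, the eigenvalues of $M$ lie in $[0,1]$. Hence $\|y^k\|_1=\mathbf 1^\top y^k\le(T+1)n$, and by (5) the stopping rule is not met.

At a scale $\mu\le\lambda/\xi$, we have $g\ge1+\delta_0/12\ge e^{\delta_0/13}$, so $g^T\ge H^7$. Then

$$
\|y^T\|_1\ge v^\top M^T\mathbf 1\ge g^T>3Tn,
$$

and the stopping rule is met. The first trial scale exceeds $\lambda$, so the last one lies in $(\lambda/\xi^2,\lambda)$. The bounds on the scales follow from $\xi^{-3}\ge1-\delta_0/2\ge1/2$, and they give $g\le3/2$.

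The remaining eigenvalues $\frac12(1+\lambda_k(A)/\mu)$ of $M$ are at least $-1/2$. They are at most

$$
\frac12\Big(1+\frac{1-\delta_0}{1-\delta_0/2}\Big)\le1-\frac{\delta_0}4 .\qquad\square
$$

On $\mathcal E$, the run of step (ii) therefore has

$$
y^k=m_kv+q^k,\qquad m_k:=\|v\|_1\sum_{j=0}^kg^j,\qquad q^k\perp v,\qquad\|q^k\|\le\frac{4\sqrt n}{\delta_0}\le\frac{T\sqrt n}{100}. \tag{6}
$$

If step (iii) is reached, define

$$
u^k:=(M/g)^ky^K=m_Kv+(M/g)^kq^K.
$$

By (4), (5), and induction, there are scalars $\kappa_k>0$ with

$$
(1-\epsilon)^{K+k}\kappa_ku^k\le z^k\le(1+\epsilon)^{K+k}\kappa_ku^k,\qquad0\le k\le T. \tag{7}
$$

*Proof of Theorem 1(i).* Work on $\mathcal E$ and suppose that step (iii) is reached. By Lemma 2 and (6),

$$
\|(M/g)^Tq^K\|\le e^{-\delta_0T/4}\,T\sqrt n\le H^{-25+3/2}.
$$

By (3) and $m_K\ge1$, each entry of $u^T$ differs from that of $m_Kv$ by a relative error of at most $H^{-22}\le\epsilon$. By (7), any two of the ratios $\hat v_i/v_i$ then differ by a factor of at most

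$$
\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^{2T+1}\le e^{5/T}.
$$

Both $\hat v$ and $v$ are unit vectors, so some ratio is at most one and some ratio is at least one. The claim follows. □

*Proof of Theorem 1(ii).* Put $R:=\lambda/T^{10}$. Since $\alpha\le1$, the hypothesis gives $w(R)\ge2T^{-1/2}$. Hence $R\ge1$, that is, $\lambda\ge T^{10}$. The first two steps below take place on $\mathcal E$.

*Step (ii) stops.* Let $W$ be a window of ratio $R$ with $nw(R)$ members, and let $a$ be its smallest centrality. Then $a\le|W|^{-1/2}$, so $m_0a\le(n/|W|)^{1/2}\le T^{1/4}$. By Lemma 2 and (3), $m_Ta\ge H^{7-3/2}\ge4T^2$. Also $m_{k+1}=m_0+gm_k\le\frac52m_k$. Hence some $k\le T$ has

$$
4T^2\le m_ka\le10T^2 .
$$

By (6), at most $n/T^2$ households have $|q^k_j|>T^2$. Every other $j\in W$ satisfies

$$
3T^2\le y^k_j\le10T^2R+T^2\le11\lambda/T^8 .
$$

By (5) and $\mu\ge\lambda/2$, the score of such a household after $k$ waves lies in $[T^2,\mu/T^7]$. There are at least $(w(R)-T^{-2})n\ge(1-\alpha+T^{-1/2})n$ of them. So step (ii) stops at some $K\le k$.

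*Most of $B$ keeps a moderate score.* Since $|B|\ge nT^{-1/2}$, (5) gives $\|y^K\|\ge0.99\,T^{7/4}\sqrt n\ge T\sqrt n$. By (6),

$$
\|u^k-y^K\|\le2\|q^K\|\le T\sqrt n/50\le\|y^K\|/50 .
$$

Taking norms in (7) and using $\|z^k\|=\|x^K\|$ gives $\kappa_k\in[0.96,1.05]$. Therefore $0.9\,u^k\le z^k\le1.1\,u^k$.

Let $X$ be the set of $j$ with $|u^k_j-y^K_j|>T^2/2$ for some $k<T$. The last display gives

$$
|X|\le T\cdot\frac{(T\sqrt n/50)^2}{T^4/4}\le\frac nT .
$$

Take $j\in B\setminus X$. Then $0.99\,T^2\le y^K_j\le1.02\,\mu/T^7$, and $T^2\le\mu/T^7$ because $B$ is nonempty. It follows that $1\le z^k_j\le2\mu/T^7$ for all $k<T$. Since $y^k$ increases with $k$, (5) also gives $1\le x^k_j\le2\mu/T^7$ for all $k\le K$. In steps (ii) and (iii), household $j$ is therefore never interviewed for a low score, and each of its draw probabilities is at most $2/T^2$.

*Counting interviews.* Let $Y$ count two kinds of draws: those in step (i) at scales above $\lambda/2$, and those in steps (ii) and (iii) with $p_j\le2/T^2$. Step (i) has at most $T^2$ waves, each started from $\|x\|_1\le2Tn$. Steps (ii) and (iii) have at most $2T$ waves. Summing the conditional draw probabilities, without conditioning on $\mathcal E$, gives

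$$
\mathbb EY\le T^2\cdot\frac{T^5\cdot2Tn}{\lambda/2}+2T\cdot\frac{2n}{T^2}\le\frac{5n}T .
$$

Scores in a growth run are at least one, so step (i) interviews only households that are drawn. On $\mathcal E$, the total number of interviews is thus at most

$$
(n-|B|)+|X|+Y\le(\alpha-T^{-1/2}+T^{-1})\,n+Y .
$$

By Markov's inequality, the design abstains with probability at most

$$
\frac1T+\frac{5/T}{T^{-1/2}-T^{-1}}\le6T^{-1/2}.\qquad\square
$$

### A.2 Lower bound

Call an ordered pair $(i,j)$ *exposed* if $A_{ij}=0$, $v_j>c\lambda v_i$, and $d_i+1\le\delta^2\lambda^2/64$.

**Lemma 3** (One added link). *Let $c\in(0,1]$ and $c\lambda\ge5$. If $(i,j)$ is exposed, the centrality $v'$ of the network $G'$ with the link $ij$ added satisfies $v'_i\ge(1+c/4)v_i$.*

*Proof.* Let $A'$ be the adjacency matrix of $G'$ and $\lambda'$ its largest eigenvalue. The matrix $A'-A$ has norm one. Weyl's inequality gives $\lambda'\le\lambda+1$ and $\lambda-\lambda_2(A')\ge\delta\lambda-1\ge\delta\lambda/2$, because exposure forces $\delta\lambda\ge8$.

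The residual form of the Davis–Kahan theorem (Xu, 2026, Lemma 5) bounds the distance between the two nonnegative unit eigenvectors:

$$
\|v'-v\|\le\frac{\sqrt2\,\|(A'-A)v\|}{\lambda-\lambda_2(A')}\le\frac{4v_j}{\delta\lambda}.
$$

The last step uses $v_i\le v_j$. By the Cauchy–Schwarz inequality,

$$
\lambda'v'_i=\sum_{k\in N(i)\cup\{j\}}v'_k\ \ge\ \lambda v_i+v_j-\sqrt{d_i+1}\,\|v'-v\|\ \ge\ \lambda v_i+\frac{v_j}2\ \ge\ \Big(1+\frac c2\Big)\lambda v_i .
$$

Finally, $(1+c/2)\lambda\ge(1+c/4)(\lambda+1)$ when $c\lambda\ge5$. □

*Proof of Theorem 2.* Run the design on $G$. Let $C$ be the set of uninterviewed households $i$ that are narrow, have $v_i\in[\underline v_i,\overline v_i]$, and satisfy $d_i+1\le\delta^2\lambda^2/64$. Since $1\le\bar d\le\lambda$, at most $128n/(\delta^2\lambda)$ households violate the degree condition. The expected number of narrow households is therefore at most

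$$
\alpha n+\eta n+\frac{128n}{\delta^2\lambda}+\mathbb E|C| . \tag{8}
$$

Fix an exposed pair $(i,j)$, and run the design on $G$ and $G'$ with the same seed. Only $N(i)$ and $N(j)$ differ between the two networks. So if the run on $G$ interviews neither household, the two runs coincide. If also $i\in C$, then $\overline v_i<(1+c/4)v_i\le v'_i$, and the interval misses its target on $G'$. Hence

$$
\mathbb P_G(i\in C,\ j\notin S)\le\eta . \tag{9}
$$

Put $k:=\lceil\sqrt\eta\,n+1/c\rceil$. If fewer than $k$ households are uninterviewed, let $C':=\emptyset$. Otherwise let $J$ consist of the $k$ most central uninterviewed households, let $a$ be the smallest centrality in $J$, and let

$$
C':=\{i\in C:\ c\lambda v_i<a\}.
$$

In the second case, the members of $C$ outside $J\cup C'$ have centrality in $[a/(c\lambda),a]$. So in both cases

$$
|C|\le k+n\,w_S(c\lambda)+|C'| .
$$

The centralities of the neighbors of $i$ sum to $\lambda v_i$. A household $i\in C'$ thus has fewer than $1/c$ neighbors in $J$, and it forms exposed pairs with at least $\sqrt\eta\,n$ members of $J$. Summing (9) over all exposed pairs gives $\sqrt\eta\,n\,\mathbb E|C'|\le\eta n^2$, that is, $\mathbb E|C'|\le\sqrt\eta\,n$.

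Substitute these bounds into (8) and divide by $n$. Since $k\le\sqrt\eta\,n+2/c$ and $n\ge\lambda$, this yields (1). □

*Proof of Corollary 1.* Because $T\to\infty$, part (i) follows from Theorem 1.

For part (ii), Assumption 2 gives $\delta^2\lambda\ge T^8\to\infty$. Adding a link does not increase the diameter. By Weyl's inequality, it leaves a relative gap of at least $(\delta\lambda-1)/(\lambda+1)\ge\delta/2\ge\delta_0$. So $G_n$ and all its one-link extensions lie in $\mathcal G$.

A certifying sequence of designs therefore satisfies the hypothesis of Theorem 2 with $\eta\to0$, and its expected share of narrow households tends to one. By (1), $1\le\alpha+\liminf_nw(c\lambda)$. □

### A.3 Further results

*Proof of Proposition 1.* Let $(\mathsf i,\mathsf j)$ be a uniformly drawn ordered pair of linked households. Each coordinate has the stationary law $\pi_i=d_i/(n\bar d)$. Put $f:=\log v$. By symmetry of the pair and the eigenvector equation,

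$$
\mathbb E\cosh(f_{\mathsf i}-f_{\mathsf j})=\mathbb E\,\frac{v_{\mathsf j}}{v_{\mathsf i}}=\frac1{n\bar d}\sum_i\frac{(Av)_i}{v_i}=\frac\lambda{\bar d}. \tag{10}
$$

The function $x\mapsto\cosh\sqrt x$ is convex and increasing. The variational characterization of $\gamma$ and Jensen's inequality give

$$
\operatorname{Var}_\pi f\le\frac{\mathbb E(f_{\mathsf i}-f_{\mathsf j})^2}{2\gamma}\le\frac{\operatorname{arccosh}^2(\lambda/\bar d)}{2\gamma}.
$$

Since $\sum_i1/(n^2\pi_i)=\Theta$, the Cauchy–Schwarz inequality gives, for every vector $h$,

$$
\frac1n\sum_i|h_i|\le\Big(\Theta\sum_i\pi_ih_i^2\Big)^{1/2}. \tag{11}
$$

The households with $|f_i-\mathbb E_\pi f|\le\frac12\log R$ form a window of ratio $R$. Markov's inequality and (11) with $h=f-\mathbb E_\pi f$ give the first bound in (2).

For the second bound, suppose $w:=w(R)<1$ and put $k:=\lceil(1-w)n/2\rceil$. Let $X_-$ and $X_+$ be the $k$ least and the $k$ most central households. More than $wn$ households have ranks from $k$ to $n-k+1$, so they do not fit in one window. Hence $v_j>Rv_i$ for all $i\in X_-$ and $j\in X_+$.

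Put $p:=\sqrt{\pi(X_-)\pi(X_+)}$. Expand the two indicators in eigenfunctions of $P$, as in the expander mixing lemma, and apply Markov's inequality to (10). This gives

$$
p^2-\sigma p\ \le\ \mathbb P(\mathsf i\in X_-,\ \mathsf j\in X_+)\ \le\ \frac{\lambda}{\bar dR}.
$$

So $p\le\sigma+\sqrt{\lambda/(\bar dR)}$. Applying (11) to the two indicators gives $p\ge(1-w)^2/(4\Theta)$, which completes the proof. □

*Proof of Proposition 2.* The adjacency matrix is $A_0\otimes\mathbf 1\mathbf 1^\top$, where $A_0$ belongs to the tree obtained when $d=1$. Its nonzero eigenvalues are $d$ times those of $A_0$. The tree is a star together with disjoint paths, so $\lambda_0:=\lambda_1(A_0)$ lies in $[\sqrt L,\sqrt L+2]$. Deleting the center and interlacing gives $\lambda_2(A_0)\le2$. Hence $\delta\to1$ and

$$
\lambda=d\lambda_0=(1+o(1))\lambda_0^{\,b+1}.
$$

All degrees are at least $d$, and $\bar d\le2d$. This gives the claims on $\Theta$ and $\bar d$. The diameter is at most $2\ell$ and $T=O(\log L)$, so Assumption 2 holds for large $L$.

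The nonzero eigenvalues of $P$ are those of the walk on the tree. Eigenfunctions that agree across legs have eigenvalues $\cos(\pi j/\ell)$ for $0\le j\le\ell$. Those that vanish at the center and sum to zero across legs have eigenvalues $\cos((2j-1)\pi/(2\ell))$ for $1\le j\le\ell$. Together they span the space, which gives $\gamma$.

By symmetry, all households at depth $k$ share a centrality $a_k$. With $a_{\ell+1}:=0$, the eigenvector equation reads $\lambda_0a_k=a_{k-1}+a_{k+1}$ for $1\le k\le\ell$. Backward induction gives $a_{k-1}/a_k\in[\lambda_0-1,\lambda_0]$. Two layers $k$ apart therefore have ratio $(1+o(1))\lambda_0^k$.

For both $R=\lambda/2$ and $R=\lambda/T^{10}$, this ratio is eventually at most $R$ exactly when $k<b+1$. The best window thus holds $\min\{\ell,\lceil b+1\rceil\}$ of the $\ell$ layers. Each layer has a share tending to $1/\ell$, and the core is negligible. Corollary 1 with $c=1/2$ gives $\alpha^*$. □

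*Proof of Proposition 3.* (i) Before reaching the hub, the walk stays in one leg. Its later excursions from the hub are independent. Each enters a uniformly chosen leg and reaches the outer household with probability $1/2$.

After $\lceil tL\rceil$ excursions, the share of legs never entered tends in probability to $e^{-t}$. The share fully visited tends to $1-e^{-t/2}$. Both limits follow from Chebyshev's inequality, because the indicators for different legs are negatively correlated.

Choose $t$ with $1-e^{-t/2}>\alpha$. With probability tending to one, the survey has stopped by then and leaves at least $(e^{-t}-o(1))L$ whole legs uninterviewed. A window of ratio $\lambda/2$ misses one of the two layers. Hence

$$
|S|/n+\mathbb E\,w_S(\lambda/2)\le1-e^{-t}/2+o(1).
$$

Theorem 2, applied as in the proof of Corollary 1, rules out certification.

(ii) Label the hub $0$, and label the inner and outer households of leg $k$ by $k$ and $k'$. For $\omega\in\{0,1\}^L$, link $k'$ to the inner household $k+1$ (modulo $L$) whenever $\omega_k=1$. Deleting the hub leaves a network of maximum degree two. So $\lambda=\sqrt L+O(1)$ and $\delta\to1$, uniformly in $\omega$.

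Also $\Theta\le\bar d\le3$. From any other household, the walk reaches the hub within two steps with probability at least $1/3$. Interlacing then gives $\lambda_2(P)\le\sqrt{2/3}$. Thus the conditions of Xu (2026, Theorem 1) hold along every sequence of such networks.

Let $a$ be the largest inner centrality. Outer centralities are at most $2a/\lambda$, so each inner centrality lies between $v_0/\lambda$ and $v_0/\lambda+4a/\lambda^2$. All inner centralities therefore equal $(1+o(1))v_0/\lambda$, and normalization gives $v_0\to1/\sqrt2$. Consequently, uniformly in $k$ and $\omega$,

$$
v_{k'}=(1+o(1))\,\frac{1+\omega_k}{\sqrt2\,L}.
$$

Draw $\omega$ uniformly. An interview reveals at most one of its bits. At least $L-\alpha n$ bits remain unrevealed, and each is fair given the seed and the answers. For large $L$, no number is within a factor $4/3$ of the centrality under both values of a bit. The expected number of misjudged households is therefore at least $(L-\alpha n)/2$ on average over $\omega$, and hence for some $\omega$. Divide by $n=2L+1$. □
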